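\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{notation}{Notation}
\newtheorem{remark}{Remark}
\newcommand{\N}{\mathbb{N}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\mm}{\bar m}

\title{Coalition building under external pressure:\\ a sharp growth condition for mean field convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the controlled merging and splitting model whose mean field limit was studied by Cecchin and Kolokoltsov for bounded rates. We allow merging rates of order $(i+j)\,\omega(i\wedge j)$, with $\omega$ concave and nondecreasing, and splitting rates of at most linear growth, with matching Lipschitz bounds. The $N$ players start alone and the time step of the principal tends to zero. We prove that the optimal values converge to the mean field value for every such model if and only if $\int^\infty ds/(s\,\omega(s))=\infty$. When the integral is finite, given $\varepsilon>0$ and any vanishing bound on the time step, we construct a model with two actions in which the limiting equation is uniquely solvable and conserves mass for every piecewise constant control, and the law of large numbers holds uniformly over open loop policies. Yet the mean field value and the open loop values are asymptotically at most $\varepsilon$, while feedback earns at least $1-\varepsilon$, for a reward with values in $[0,1]$. A second example has the same gap with no splitting.
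\end{abstract}

\section{Introduction}

In this paper we ask how fast the rates of a controlled fragmentation-coagulation model may grow before its mean field limit stops predicting the optimal value. The model is due to Kolokoltsov \cite{K}, see also \cite[Section 4.4]{KM}. A population of $N$ small players is divided into coalitions, which merge and split at random. A principal looks at the state at discrete times and chooses a parameter of the rates. Cecchin and Kolokoltsov \cite{CK}, following the method of Gast, Gaujal and Le Boudec \cite{GGL}, compare this problem with a deterministic control problem for the Smoluchowski equation. They reach two conclusions: the optimal values converge, and the principal loses asymptotically nothing by fixing her actions in advance. They assume bounded rates, whereas a coalition whose members can each start a negotiation has rates that grow with its size.

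Without control, unbounded rates have a long history. Ball and Carr \cite{BC} and Norris \cite{N} give conditions for uniqueness, and Norris proves convergence of the particle system as long as a suitable second moment stays finite. Rates of homogeneity larger than one can produce gelation, that is, loss of mass to infinite clusters \cite{J,EMP}. The border is formed by kernels of degree one with logarithmic factors, see Fournier \cite{F}. Optimal control of the deterministic equation is studied in \cite{S}.

In mean field control the two conclusions above are the rule. Convergence of the values is known for finite state spaces \cite{GGL,C,BH} and for diffusions \cite{L,DPT}, in some cases with optimal rates \cite{C,M}. B\"auerle and H\"ofer \cite{BH} show that a feedback which is optimal in the limit may do badly with $N$ agents. We are interested in the opposite phenomenon, where feedback with $N$ agents does better than anything available in the limit. It is related in spirit to the paradox studied by Fudenberg, Levine and Pesendorfer \cite{FLP}, in which a large player gains by reacting to events that disappear in the continuum. There the effect works through incentives, while our small players have no strategies.

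\subsection*{Contribution and structure of the paper}

We take merging rates $C_{ij}\le A(i+j)\,\omega(i\wedge j)$, with $\omega$ concave and nondecreasing, and at most linear splitting. Under matching Lipschitz bounds, and starting from singletons, the values converge throughout this class exactly when
\begin{equation}\label{osg}
\int_1^\infty\frac{ds}{s\,\omega(s)}=\infty .
\end{equation}
So the bound $(i+j)\log^p(e+i\wedge j)$ is admissible if and only if $p\le1$, and $(ij)^p$ if and only if $p\le 1/2$.

Sufficiency adapts the second moment method of \cite{BC,N} to feedback policies. Our main contribution is the examples that prove necessity. The test (\ref{osg}) is of the kind familiar from gelation, and one might expect the limit to fail because the equation is ill posed or is not the right one. In our first example neither happens. For each action function the solution is unique, conserves mass and lives on finitely many sizes. The law of large numbers holds uniformly over all open loop policies, including those that depend on $N$. Nevertheless the mean field value is wrong by almost the whole range of the reward.

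The mechanism has two parts. By switching her action a slowly growing number of times, the principal gathers almost all the players into at most two coalitions. These have weight at most $2/N$ in $\ell^1$, so the limit does not see them. Each of them then passes, at a random time, through a short state in which it can be dissolved. A principal who watches catches this moment, and one who acts by the clock misses it. The rates are designed for this purpose, and we make no claim about particular kernels such as $ij$.

Section 2 describes the model. Section 3 states the results and defines the two examples. Section 4 contains the proofs.

\section{Model and assumptions}

\subsection{The state space}

For a sequence $x=(x_k)_{k\ge1}$ we write
\[
\|x\|=\sum_k|x_k|,\qquad \|x\|_L=\sum_k k|x_k|,\qquad M_2(x)=\sum_k k^2|x_k| .
\]
The set $S=\{x\ge0:\|x\|_L\le1\}$ is compact in $\ell^1$, and $S_R=\{x\in S:M_2(x)\le R\}$. We put $h=1/N$. A partition of the players with $n_k$ coalitions of size $k$ is represented by $x_k=hn_k$, so that $\|x\|_L=1$. The \emph{mass} of a set of players is $h$ times their number. The horizon is $1$, and the actions lie in a compact metric space $(E,d)$.

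\subsection{System of small players and limiting system}

The rates $C_{ij}=C_{ji}$ and $F_{ij}=F_{i,i-j}$ are nonnegative functions on $S\times E$. In state $x$ and under action $b$, each unordered pair of distinct coalitions, of sizes $i$ and $j$, merges at rate $2hC_{ij}(x,b)$. For each $j<i$, a coalition of size $i$ splits into sizes $j$ and $i-j$ at rate $F_{ij}(x,b)$. The generator is
\begin{align*}
\Lambda_{b,h}G(x)={}&\frac1h\sum_{i,j}C_{ij}(x,b)\,x_i(x_j-h\delta_{ij})\,[G(x-he_i-he_j+he_{i+j})-G(x)]\\
&+\frac1h\sum_i\sum_{j<i}F_{ij}(x,b)\,x_i\,[G(x-he_i+he_j+he_{i-j})-G(x)] .
\end{align*}
This is the generator of \cite{CK}, with the term $h\delta_{ij}$ added so that no coalition merges with itself. The limiting vector field $f$ is defined, for bounded sequences $g$, by
\begin{equation}\label{f}
\langle g,f(x,b)\rangle=\sum_{i,j}C_{ij}(x,b)x_ix_j(g_{i+j}-g_i-g_j)+\sum_i\sum_{j<i}F_{ij}(x,b)x_i(g_j+g_{i-j}-g_i).
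\end{equation}

\begin{notation}
An \emph{action function} is a map $\alpha:[0,1]\to E$ that is Lipschitz on each interval of a finite partition. A \emph{solution} is a path $z:[0,1]\to S$ with $\sup_tM_2(z(t))<\infty$ and
\[
z_i(t)=x_{0,i}+\int_0^tf_i(z(s),\alpha(s))\,ds\qquad\text{for all } i,t .
\]
When it exists and is unique we denote it by $X(t,\alpha)$.
\end{notation}

\subsection{Controlled systems}

The principal acts at the times $k\tau$, $0\le k<n$, where $\tau=1/n$ and $n=n(N)$.

\begin{notation}
A \emph{policy} $\pi$ prescribes the action $b_k$ on $[k\tau,(k+1)\tau)$ as a function of $k$ and of the state at time $k\tau$. The resulting chain, started at $x(h)$, is $X^h_\pi$, and $\alpha_\pi$ is the random step function with values $b_k$. A policy is \emph{open loop} if it ignores the state, and we then identify it with a deterministic step function. For an action function $\alpha$, the chain under the open loop policy $\alpha^\tau(t)=\alpha(\tau\lfloor t/\tau\rfloor)$ is $X^h_\alpha$.
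\end{notation}

Given rewards $B$ and $V_0$, set
\begin{align*}
V^h_\pi&=\EE\Big[\sum_{k<n}\tau B(X^h_\pi(k\tau),b_k)+V_0(X^h_\pi(1))\Big],\\
v_\alpha&=\int_0^1B(X(t,\alpha),\alpha(t))\,dt+V_0(X(1,\alpha)).
\end{align*}
We compare three optimal values:
\[
V^h=\sup_\pi V^h_\pi,\qquad W^h=\sup_{\alpha\text{ open loop}}V^h_\alpha,\qquad v=\sup_{\alpha\text{ action function}} v_\alpha .
\]
By backward induction, a rule that uses the whole past of the partition cannot earn more than $V^h$. We use such rules to bound $V^h$ from below.

\subsection{Assumptions on the model}

Throughout, $\omega:[0,\infty)\to[1,\infty)$ is concave and nondecreasing. Then $\omega(\lambda s)\le\lambda\omega(s)$ for $\lambda\ge1$, and so
\begin{equation}\label{kappa}
\kappa_{ij}:=(i+j)\,\omega(i\wedge j)\le2\omega(1)\,ij .
\end{equation}
A model is \emph{of class $\omega$} if the following hold for some constant $A$.
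\begin{itemize}
\item \textbf{(G1)} $C_{ij}(x,b)\le A\kappa_{ij}$ and $\sum_{j<i}F_{ij}(x,b)\le Ai$.
\item \textbf{(G2)} With $\varrho=\|x-y\|+d(b,b')$,
\[
|C_{ij}(x,b)-C_{ij}(y,b')|\le A\kappa_{ij}\varrho,\qquad\sum_{j<i}|F_{ij}(x,b)-F_{ij}(y,b')|\le Ai\varrho .
\]
\item \textbf{(G3)} $B$ and $V_0$ are continuous on $S\times E$ and on $S$, for the topology of $\ell^1$.
\end{itemize}
Bounded and uniformly Lipschitz rates are of class $\omega\equiv1$. We also assume:
\begin{itemize}
\item \textbf{(G4)} $n(N)\to\infty$, $\|x(h)-x_0\|\to0$ and $\sup_hM_2(x(h))<\infty$.
\end{itemize}
We do not impose the scaling relations (H4) and (H6) of \cite{CK}, the second of which forces the total mass to vanish in the limit. The players \emph{start alone} if $x(h)=x_0=e_1$.

\section{Mean field convergence and its failure}

\subsection{Main results}

We distinguish two forms of the law of large numbers.
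\begin{itemize}
\item \textbf{(P1)} For every action function $\alpha$ there is exactly one solution, it satisfies $\|X(t,\alpha)\|_L=1$ for all $t$, and $\EE\sup_t\|X^h_\alpha(t)-X(t,\alpha)\|\to0$ as $h\to0$.
\item \textbf{(P2)} $\displaystyle\sup_{\alpha\text{ open loop}}\EE\sup_t\|X^h_\alpha(t)-X(t,\alpha)\|\to0$ as $h\to0$.
\end{itemize}

\begin{theorem}\label{t1}
Assume (\ref{osg}) and (G4). Every model of class $\omega$ satisfies (P1) and
\begin{equation}\label{unif}
\lim_{h\to0}\,\sup_\pi\,\EE\sup_t\|X^h_\pi(t)-X(t,\alpha_\pi)\|=0,
\end{equation}
hence also (P2). Moreover $\lim V^h=\lim W^h=v$.
\end{theorem}

In the next two theorems (\ref{osg}) fails, the players start alone, and $\varepsilon>0$ and a sequence $n_0(N)\to\infty$ are given. The conclusions hold for every choice of $n(N)\ge n_0(N)$.

\begin{theorem}\label{t2}
There is a model of class $\omega$ with $E=\{0,1\}$, rates independent of $x$, $B=0$ and $V_0(x)=6x_6$, such that
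\begin{enumerate}
\item (P1) and (P2) hold, and each $X(\cdot,\alpha)$ is supported on finitely many sizes;
\item $\lim W^h=v\le\varepsilon$, while $\liminf V^h\ge1-\varepsilon$.
\end{enumerate}
\end{theorem}

The reward here is the fraction of players who end in coalitions of size six. The gap between the values does not need splitting.

\begin{theorem}\label{t3}
There is a model of class $\omega$ with $E=\{0,1\}$, $F=0$, merging rates independent of $x$, $B=0$ and $V_0$ a Lipschitz function of $x_4$ with values in $[0,1]$, such that (P1) holds and
\[
v\le\limsup W^h\le\varepsilon,\qquad\liminf V^h\ge1-\varepsilon .
\]
\end{theorem}

We do not claim (P2) in Theorem \ref{t3}. Theorems \ref{t1} and \ref{t3} give the following at once.

\begin{corollary}\label{c1}
Let the players start alone and fix $n(N)\to\infty$. Each of the following is equivalent to (\ref{osg}):
\begin{enumerate}
\item $V^h\to v$ for every model of class $\omega$ that satisfies (P1);
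\item $V^h-W^h\to0$ for every model of class $\omega$.
\end{enumerate}
This remains true if only models with two actions, no splitting and rates independent of $x$ are considered.
\end{corollary}

The logarithmic case in the introduction corresponds to $\omega(s)=\log^p(e^{p+1}+s)$, $p\ge0$. For powers, note that $i^pj^q+i^qj^p\le2(i+j)$ when $p,q\ge0$ and $p+q\le1$, so Theorem \ref{t1} applies. When $p+q>1$ we have the following.

\begin{corollary}\label{c2}
Let $\lambda>1$, $\beta>0$ and $n_0(N)=N^\beta$. For each $\varepsilon>0$ there is a model with the properties listed in Theorem \ref{t2}, with at most linear splitting and with $C_{ij}\le A\,(i\wedge j)^\lambda$.
\end{corollary}

\begin{remark}
The model in Theorem \ref{t2} has to depend on $n_0$. Suppose that $E$ is finite and that (P1) and (P2) hold for all sequences $n(N)\to\infty$. Let $\eta_n(h)$ be the supremum in (P2) for $n$ steps. Refining the grid shows that $\eta_n(h)\to0$ for each fixed $n$. The law of $X^h_\pi$ restricted to $\{\alpha_\pi=\alpha\}$ is dominated by the law of $X^h_\alpha$, so the supremum in (\ref{unif}) is at most $|E|^n\eta_n(h)$. If $n(N)$ grows slowly enough this tends to zero, and then $V^h\to v$ as in Section \ref{sconv}.
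\end{remark}

\subsection{The examples}\label{sex}

Suppose that (\ref{osg}) fails and put $\psi(s)=\int_s^\infty du/(u\,\omega(u))$, which decreases to zero. Let $K_0,K_1,K_2,K_3$ be $1,2,4,8$. For $m\ge4$ choose multiples $K_m$ of $8$ such that
\begin{equation}\label{K}
K_m\ge2^mK_{m-1},\qquad\psi(K_m)\le8^{-m},\qquad n_0(N)\ge4^m\ \text{ for all }N\ge K_m .
\end{equation}
We may take $K_4$ as large as we wish. Define $\mm=\mm(N)$ by $K_{\mm}\le N<K_{\mm+1}$. Then $\mm\to\infty$, and $\tau\le4^{-\mm}$ for large $N$.

A coalition is \emph{ready} if its size is $1$, $2$, $4$ or a multiple of $8$. \emph{Level} $m$ consists of the ready coalitions with size in $[K_m,K_{m+1})$. Two coalitions of level $m$ merge into one of level $m$ or $m+1$. Both examples use the following rule on the levels $m\ge m_0$, with a constant $\Gamma$.
\begin{itemize}
\item \textbf{(L)} Under action $b$, $C_{ij}=\Gamma\kappa_{ij}$ if $i$ and $j$ are of the same level $m$ and $m\equiv b\pmod2$.
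\end{itemize}
All rates that are not listed are zero. The positive constants $\Gamma,a,r,\eta,G$ are chosen in Section 4.

\subsubsection*{First example}

Here $m_0=0$. A coalition of size $i$ is \emph{alert of type $m$} if $m\ge4$ and $i+6$ is a size of level $m$. We say that size $i$ splits off $k$ at rate $\rho$ if $F_{ik}=F_{i,i-k}=\rho/2$.
\begin{itemize}
\item \textbf{(S1)} Under action $0$, a coalition of level $m\ge4$ splits off $6$ at rate $a$, and so becomes alert.
\item \textbf{(S2)} Under action $0$, an alert coalition of type $m$ splits off $6$ at rate $r2^m$. Its size is then $4$ modulo $8$, and it is inert.
\item \textbf{(S3)} Under action $1$, an alert coalition splits off $3$ at rate $a$, and so becomes odd.
\item \textbf{(S4)} Under both actions, a coalition of odd size $i\ge9$ splits off $6$ at rate $ai$.
\end{itemize}
Since $K_4\ge128$, no splitting produces a ready coalition. An alert size of type $m$ is at least $2^m$, so the model is of class $\omega$.

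\subsubsection*{Second example}

Here $m_0=3$ and $F=0$. A coalition of size $i$ is \emph{alert} if $i>K_4$ and $i\equiv1\pmod4$.
\begin{itemize}
\item \textbf{(M0)} Under both actions, $C_{11}=C_{22}=1$. Under action $0$, $C_{44}=\eta$.
\item \textbf{(M1)} Under action $0$, $C_{1i}=a$ for $i$ of level at least $4$. The result is alert.
\item \textbf{(M2)} Under action $0$, $C_{1i}=r$ for alert $i$. The result is inert.
\item \textbf{(M3)} Under action $1$, $C_{4i}=Gi$ for alert $i$. The result is alert.
\end{itemize}
The reward is $V_0(x)=(1-x_4/\bar y)^+$, where $\bar y=y_4(1)>0$ and
\begin{equation}\label{y}
\dot y_1=-2y_1^2,\qquad\dot y_2=y_1^2-2y_2^2,\qquad\dot y_4=y_2^2,\qquad(y_1,y_2,y_4)(0)=(1,0,0).
\end{equation}
This model is also of class $\omega$.

\section{Proofs}

In Sections \ref{sstab} and \ref{sconv}, $c$ denotes constants that depend only on $A$ and $\omega(1)$, and $c_R$ may also depend on $R$.

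\subsection{Stability of the limit}\label{sstab}

From (\ref{f}), (\ref{kappa}), (G1) and (G2) we get, on $S\times E$,
\begin{equation}\label{flip}
\|f(x,b)\|\le c,\qquad\|f(x,b)-f(y,b')\|\le c\,(\|x-y\|_L+d(b,b')).
\end{equation}
For a measurable path $z$ in $S$ we define the \emph{defect}
\[
\Delta_k(z,\alpha)=\max_{i\le k}\,\sup_t\Big|z_i(t)-x_{0,i}-\int_0^tf_i(z(s),\alpha(s))\,ds\Big| .
\]
The next lemma is a truncated form of the weighted $\ell^1$ estimate used for uniqueness in \cite{BC}.

\begin{lemma}\label{lstab}
Let $z$ and $y$ be measurable paths in $S_R$ and let $\alpha$ be an action function. For every integer $q\ge1$,
\[
\sup_t\|z(t)-y(t)\|_L\le c_R\Big(\frac1q+64^q\big[\Delta_{4^q}(z,\alpha)+\Delta_{4^q}(y,\alpha)\big]\Big).
\]
\end{lemma}

\begin{proof}
Let $u=z-y$ and let $\Delta$ be the sum of the two defects. The quantities $\zeta_k=k\sum_{i>k}i|u_i|$, summed over all powers of two $k$, give at most $2M_2(u)\le4R$. So we can fix $k\in\{2^{q+1},\dots,2^{2q}\}$ with $\int_0^1\zeta_k\,dt\le4R/q$.

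For $i\le k$ put $w_i(t)=\int_0^t[f_i(z,\alpha)-f_i(y,\alpha)]\,ds$, so that $|u_i-w_i|\le\Delta$. Let $U=\sum_{i\le k}i|w_i|$ and $g_i=i\,\mathrm{sgn}(w_i)\one_{i\le k}$. Then $\dot U=\langle g,f(z,\alpha)-f(y,\alpha)\rangle$ almost everywhere, and
\begin{equation}\label{uU}
\|u\|_L\le U+k^2\Delta+2R/k,\qquad i|u_i|-g_iu_i\le2i\Delta\quad(i\le k).
\end{equation}
In $f(y,\alpha)$ we first replace the rates at $y$ by the rates at $z$. By (G2) this costs at most
\[
c\|u\|\Big(\sum_{i,j}ij(i+j)y_iy_j+\sum_ii^2y_i\Big)\le c_R\|u\|_L .
\]
By symmetry, the remaining merging term is $\sum_{i,j}C_{ij}(z,\alpha)(z_j+y_j)\,u_i(g_{i+j}-g_i-g_j)$. We have
\[
u_i(g_{i+j}-g_i-g_j)\le2j|u_i|+2i\Delta\one_{i\le k},
\]
by (\ref{uU}) if $i\le k$, and because $g_i=g_{i+j}=0$ if $i>k$. So this term is at most $c_R(\|u\|_L+k^3\Delta)$. In the splitting term, $u_i(g_j+g_{i-j}-g_i)$ is at most $2i\Delta$ if $i\le k$ and at most $2k|u_i|$ if $i>k$. That term is therefore at most $2A(k^3\Delta+\zeta_k)$. Altogether
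\[
\dot U\le c_R\,(U+k^3\Delta+1/k+\zeta_k),\qquad U(0)=0 .
\]
Gronwall's lemma and (\ref{uU}) give the claim, since $q\le k\le4^q$.
\end{proof}

\subsection{Convergence under the integral condition}\label{sconv}

\begin{lemma}\label{lmom}
Let $H(s)=\int_1^sdu/(u\,\omega(u))$. For every policy $\pi$, every $R>1$ and every $k$,
\[
\PP\Big(\sup_tM_2(X^h_\pi(t))>R\Big)\le\frac{H(M_2(x(h)))+4A}{H(R)},\qquad
\EE\Delta_k(X^h_\pi,\alpha_\pi)\le\|x(h)-x_0\|+ck\sqrt h .
\]
\end{lemma}

\begin{proof}
Splitting decreases $M_2$, and a merger of sizes $i,j$ increases it by $2hij$. Since $H$ is concave and increasing, and $\kappa_{ij}\le i\omega(j)+j\omega(i)$,
\[
\Lambda_{b,h}H(M_2)\le H'(M_2)\sum_{i,j}2A\,ij\,\kappa_{ij}x_ix_j\le4A\,H'(M_2)\,M_2\sum_j\omega(j)\,jx_j\le4A .
\]
The last step is Jensen's inequality for the probability weights $jx_j$. Thus $H(M_2(X^h_\pi(t)))+4A(1-t)$ is a nonnegative supermartingale, which gives the first bound.

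The drift of coordinate $i$ differs from $f_i$ only through the diagonal terms at sizes $i$ and $i/2$, hence by at most $cih$. The jumps of this coordinate are at most $2h$, and the total jump rate is at most $c/h$ by (\ref{kappa}). Doob's inequality bounds the expected supremum of its martingale part by $c\sqrt h$. The second bound follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t1}]
By (\ref{osg}), $H(R)\to\infty$. Choose $R_0$ so that the first bound of Lemma \ref{lmom} is at most $1/2$ for all $h$.

Let $\alpha$ be an action function. Since $\int_0^1d(\alpha^\tau,\alpha)\,dt\to0$, Lemma \ref{lmom} and (\ref{flip}) give $\EE\Delta_k(X^h_\alpha,\alpha)\to0$ for each $k$. So we can pick sample paths $z^l$ in $S_{R_0}$ with $\Delta_l(z^l,\alpha)\le1/l$. By Lemma \ref{lstab} they form a Cauchy sequence for $\sup_t\|\cdot\|_L$. The limit lies in $S_{R_0}$, has mass one, and is a solution by (\ref{flip}). Lemma \ref{lstab} with zero defects and $q\to\infty$ gives uniqueness.

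For $R\ge R_0$, the two lemmas yield
\[
\limsup_{h\to0}\,\sup_\pi\EE\sup_t\|X^h_\pi(t)-X(t,\alpha_\pi)\|\le\frac{c_R}q+2\,\frac{\sup_hH(M_2(x(h)))+4A}{H(R)} .
\]
Letting $q\to\infty$ and then $R\to\infty$ proves (\ref{unif}). The same argument for the pair $X^h_\alpha$, $X(\cdot,\alpha)$ completes (P1).

The rewards are bounded and uniformly continuous, and by (\ref{flip}) all solutions are $c$-Lipschitz in time. So (\ref{unif}) gives $V^h_\pi\le\EE v_{\alpha_\pi}+o(1)\le v+o(1)$, uniformly in $\pi$. Also (P1) gives $V^h_\alpha\to v_\alpha$ for each $\alpha$, whence $\liminf W^h\ge v$. Since $W^h\le V^h$, both converge to $v$.
\end{proof}

\subsection{The limit in the examples}

From now on the players start alone. For $m\ge4$, the \emph{$m$-truncation} of either example is obtained by deleting all the transitions of coalitions of level larger than $m$. It is of class $\omega\equiv1$, so Theorem \ref{t1} applies to it.

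\begin{lemma}\label{lP1}
Both examples satisfy (P1). In the first one each $X(\cdot,\alpha)$ is supported on finitely many sizes.
\end{lemma}

\begin{proof}
An action function with values in $\{0,1\}$ has a finite number $p$ of intervals of constancy, and $\alpha^\tau$ has at most $p$. For $l\ge4$, the number of coalitions of level $l$ increases only through mergers in level $l-1$. For a solution the same holds, as one sees by taking for $g$ in (\ref{f}) the indicator of level $l$.

Suppose that $m\ge3$ and that the levels above $m$ are empty when an interval of constancy begins. One of the levels $m$ and $m+1$ does not merge during that interval, so the levels above $m+1$ stay empty. By induction the levels above $p+3$ are always empty. This applies to the chain and to every solution, both in the example and in its $(p+3)$-truncation. The two models therefore have the same chain $X^h_\alpha$ and the same solutions, and (P1) follows from Theorem \ref{t1}. In the first example all sizes in $X^h_\alpha$ are below $K_{p+4}$, and this passes to the limit.
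\end{proof}

\subsection{Building a large coalition}

In both examples a coalition of level $m\ge m_0$ has at most one transition besides (L), namely (S1) or (M1). We call it \emph{removal}. Its rate is at most $2a$, and it produces no ready coalition. Also, while the action is $m$ modulo $2$, no coalition enters level $m$ from outside.

Fix $\delta\in(0,1/10]$. The \emph{building phase} consists of stages $m=m_0,\dots,\mm$. In stage $m$ the action $m$ modulo $2$ is played for a time $t_m=\tau\lceil\delta2^{-m}/\tau\rceil$. The total duration satisfies
\[
t_*\le2\delta+(\mm+1)\tau=2\delta+o(1),
\]
and is less than $1/4$ for large $N$. The Lyapunov function in the next proof is of the type used to prove gelation in \cite{EMP,F}.

\begin{lemma}\label{lbuild}
Start the building phase from a state in which level $m_0$ has mass $\mu$. At its end select a largest coalition in each of the levels $\mm-1$ and $\mm$ that is not empty, and let $Z$ be their total mass. Then
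\[
\EE(\mu-Z)^+\le c_\omega(\Gamma\delta)^{-1/2}+8a\delta+o(1),
\]
uniformly in the starting state, where $c_\omega$ depends only on $\omega$.
\end{lemma}

\begin{proof}
Consider level $m$ during stage $m$. Let $s_1,s_2,\dots$ be the sizes of its coalitions, $\ell$ the mass of the largest (zero if there is none), and $\nu$ the mass of all the others. Nothing enters the level, so $\nu$ is nonincreasing. Put
\[
\Phi=h\sum_ks_k\psi(s_k)\le\psi(K_m),\qquad Q=h^2\sum_{k\ne k'}s_ks_{k'}\ge(\nu+\ell)^2-\ell(\nu+\ell)\ge\nu^2 .
\]
Removals decrease $\Phi$. A merger of sizes $i\le j$, whether or not the result stays in the level, decreases $\Phi$ by at least
\[
hi\,(\psi(i)-\psi(2i))\ge\frac{hi\log2}{\omega(2i)}\ge\frac{hi}{3\omega(i)},
\]
and its rate is at least $2h\Gamma j\,\omega(i)$. So the drift of $\Phi$ is at most $-\Gamma Q/3$. If $\nu_m$ and $\ell_m$ are the values at the end of the stage, we obtain
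\[
\frac{\Gamma t_m}3\,\EE\nu_m^2\le\psi(K_m)\le c_0\,8^{-m},\qquad c_0=\max\{1,512\,\psi(1)\}.
\]
Hence $\sum_m\EE\nu_m\le c_\omega(\Gamma\delta)^{-1/2}$, with $c_\omega=2\sqrt{3c_0}$.

Let $\mu_m$ be the mass of level $m$ when stage $m$ begins, with $\mu_{\mm+1}=0$; level $\mm+1$ is always empty because $N<K_{\mm+1}$. Let $\lambda_m$ be the mass removed from all levels during stage $m$, so that $\sum_m\EE\lambda_m\le2at_*$. Level $m+1$ does not merge during stage $m$, and therefore
\[
\mu_{m+1}\ge\mu_m-\nu_m-\ell_m-\lambda_m .
\]
Summing gives $\sum_m\ell_m\ge\mu-\sum_m(\nu_m+\lambda_m)$. By (\ref{K}), $\sum_{m\le\mm-2}\ell_m\le2K_{\mm-1}/K_{\mm}\le2^{1-\mm}$. During the last stage a coalition of level $\mm-1$ can only be removed, so $Z\ge\ell_{\mm-1}+\ell_{\mm}-\lambda_{\mm}$. Thus
\[
\mu-Z\le\sum_m\nu_m+2\sum_m\lambda_m+2^{1-\mm},
\]
and the claim follows.
\end{proof}

\subsection{Proof of Theorem \ref{t2}}

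\subsubsection*{Open loop policies}

Fix an open loop policy, and let $p_m(t)$ be the expected mass of the alert coalitions of type $m$. The action is deterministic, so the forward equation gives
\[
\dot p_m\le a-r2^mp_m\quad\text{under action }0,\qquad\dot p_m\le0\quad\text{under action }1 .
\]
Hence $p_m\le a2^{-m}/r$. Let $D_m$ be the total mass of the alert coalitions of type $m$ that undergo (S3) by time $1$. Then
\begin{equation}\label{D}
\EE D_m\le a\int_0^1p_m\,dt\le a^22^{-m}/r .
\end{equation}
The coalitions that undergo (S1) are disjoint and have at least $K_4$ members. So the coalitions of size $6$ produced by (S1) and (S2) have mass at most $12/K_4$. Those produced by (S4) have mass at most $\sum_mD_m$. Therefore
\begin{equation}\label{W1}
W^h\le12/K_4+a^2/r .
\end{equation}

\subsubsection*{The uniform law of large numbers}

Fix $m\ge4$, and use a tilde for the $m$-truncation. Call a player \emph{late} once she has belonged to a coalition of level $m+1$. Late players never merge with the others, and the rates do not depend on $x$. So, for an open loop policy $\alpha$, we can couple $X^h_\alpha$ and $\tilde X^h_\alpha$ so that the coalitions of the other players coincide at all times.

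In the truncation the late players form at most $N/K_{m+1}$ coalitions. In the full model they form at most $N/K_{m+1}$ groups, each of which is either a coalition of level above $m$ or the set of descendants of one that underwent (S1). Each group has at most three coalitions, apart from the descendants of (S3). The latter number at most $N\sum_{l>m}D_l$ in total. By (\ref{D}),
\[
\EE\sup_t\|X^h_\alpha(t)-\tilde X^h_\alpha(t)\|\le\varepsilon_m:=4/K_{m+1}+a^22^{-m}/r .
\]
Letting $h\to0$ and using (P1) for both models, we find $\sup_t\|X(t,\alpha)-\tilde X(t,\alpha)\|\le\varepsilon_m$ for every action function. The truncation satisfies (P2) by Theorem \ref{t1}. So the upper limit of the supremum in (P2) is at most $2\varepsilon_m$ for the full model. Since $\varepsilon_m\to0$, (P2) holds. As in the proof of Theorem \ref{t1}, (P1) and (P2) give $W^h\to v$.

\subsubsection*{The feedback policy}

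Let $N$ be so large that $\mm\ge5$ and $t_*\le1/4$. Run the building phase from time $0$, with $\mu=1$, and put a mark on each of the at most two coalitions selected in Lemma \ref{lbuild}. In a merger a mark passes to the union, and in a splitting to the piece that remains. At each decision time from $t_*$ on, \emph{play $1$ if a marked coalition is alert, and $0$ otherwise}.

Say that the policy \emph{fails} if a marked coalition undergoes (S2). This can happen only in the step in which that coalition became alert. So the probability of failure is at most $2r2^{\mm}\tau\le2r2^{-\mm}=o(1)$.

Let $\sigma$ be the first time from $t_*$ on at which the policy has failed or no marked coalition is ready or alert, with $\sigma=1$ if there is none. Call \emph{progress} a transition (S1) or (S3) of a marked coalition. Progress occurs at most four times. Take $t\in[t_*,\sigma)$ such that there has been no progress since the last decision time. If the action is $1$, some marked coalition is still alert. If it is $0$, none is alert, and so one is ready, of level at least $4$. In both cases progress has intensity at least $a$. The excluded times have total length at most $4\tau$. Hence
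\[
a\,(\EE\sigma-t_*-4\tau)\le4,\qquad\PP(\sigma>1/2)\le16/a+16\tau .
\]

Suppose that $\sigma\le1/2$ and that the policy has not failed. From time $1/2$ on, all marks are on odd coalitions. By (S4), the mass of the marked coalitions of size at least $9$ has drift at most $-6a$ times itself, so its conditional expectation at time $1$ is at most $e^{-3a}$. The other players counted in $Z$ are then in coalitions of size $6$, except for at most two triples from (S3) and two marked coalitions of size at most $7$. Lemma \ref{lbuild} now gives
\begin{equation}\label{V1}
\liminf V^h\ge1-c_\omega(\Gamma\delta)^{-1/2}-8a\delta-16/a-e^{-3a} .
\end{equation}
Choose $a$ large, then $\delta$ small, then $\Gamma$ large, so that the right side of (\ref{V1}) is at least $1-\varepsilon$. It does not involve $r$ or $K_4$. Choose these so that the right side of (\ref{W1}) is at most $\varepsilon$. Together with Lemma \ref{lP1}, this proves Theorem \ref{t2}. \qed

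\begin{proof}[Proof of Corollary \ref{c2}]
Let $\theta=\min\{1,(\lambda-1)/2\}$ and $\omega(s)=(1+s)^\theta$, so that $\psi(s)\le s^{-\theta}/\theta$. Put $K_{m+1}=8\lceil K_m^{1+\theta}\rceil$ for $m\ge4$. Then $K_m\ge K_4^{(1+\theta)^{m-4}}$, and (\ref{K}) holds when $K_4$ is large. If $i\le j$ are of the same level, $j$ is at most a constant times $i^{1+\theta}$. So $\Gamma\kappa_{ij}$ is at most a constant times $i^{1+2\theta}\le i^\lambda$.
\end{proof}

\subsection{Proof of Theorem \ref{t3}}

\subsubsection*{Small coalitions}

Write $X$ for the chain under any decision rule. Let $Y(t)$ be $h$ times the number of mergers of two pairs up to time $t$, and $J(t)$ the mass of the singletons absorbed through (M1) and (M2). The coalitions that undergo (M1) are disjoint, and each absorbs at most two singletons. So $J\le2/K_4$. By (M0),
\[
X_1=1-2\int_0^tX_1^2\,ds-J+\xi_1,\qquad X_2=\int_0^t(X_1^2-2X_2^2)\,ds+\xi_2,\qquad Y=\int_0^tX_2^2\,ds+\xi_3 ,
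\]
where $\EE\sup_t|\xi_i|=O(\sqrt h)$ as in Lemma \ref{lmom}. Comparing with (\ref{y}) by Gronwall's lemma, we get
\begin{equation}\label{small}
\sup_t\big(|X_1-y_1|+|Y-y_4|\big)\le c_1/K_4+\xi,\qquad\EE\xi=O(\sqrt h),
\end{equation}
with $\xi\ge0$ and absolute constants. We take $K_4\ge24c_1$. Let $\sigma$ now be the first time at which $X_1<1/4$. Since $y_1(t)=1/(1+2t)\ge1/3$, we have $\PP(\sigma\le1)=O(\sqrt h)$.

\subsubsection*{Open loop policies}

Fix an open loop policy, and let $p(t)$ be the expectation of the mass of the alert coalitions times $\one_{t<\sigma}$. A given coalition of size $i$ undergoes (M1), (M2) or (M3), when the rule applies, at rate $2aX_1$, $2rX_1$ or $2GiX_4$ respectively. Also $X_4\le1/4$. Hence
\[
\dot p\le4a-rp/2\quad\text{under action }0,\qquad\dot p\le2Gp\quad\text{under action }1 .
\]
So $\max\{p,8a/r\}$ grows at relative rate at most $2G$, and $p\le8ae^{2G}/r$. The expected number of mergers (M3) before $\sigma$, multiplied by $h$, is then at most $(G/2)\sup_tp\le4aGe^{2G}/r$. The expected number of mergers of two coalitions of size $4$, multiplied by $h$, is at most $\eta$. These are the only ways to lose a coalition of size $4$. With (\ref{small}) we obtain
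\begin{equation}\label{W2}
\limsup W^h\le\frac1{\bar y}\Big(\frac{c_1}{K_4}+2\eta+\frac{4aGe^{2G}}r\Big).
\end{equation}
By (P1), $v\le\liminf W^h$.

\subsubsection*{The feedback policy}

Play $0$ until the first decision time after $1/4$. Only the sizes $1,2,4,8$ occur in this period. By (P1), the mass of level $3$ at its end converges in probability to a constant $4\gamma$. It is determined by $\dot x_4=y_2^2-2\eta x_4^2$ and $\dot x_8=\eta x_4^2$, so $\gamma$ is positive and depends only on $\eta$.

Next run the building phase, which ends before time $1/2$. By Lemma \ref{lbuild} and Markov's inequality,
\[
\PP(Z<2\gamma)\le\big(c_\omega(\Gamma\delta)^{-1/2}+8a\delta\big)/\gamma+o(1).
\]
If $Z\ge2\gamma$, mark a selected coalition of mass at least $\gamma$. \emph{Play $0$ until the first decision time at which it is alert, and $1$ from then on.}

Before $\sigma$, the marked coalition undergoes (M1) at rate at least $a/2$ while it is ready. So it is still ready at time $3/4$ with probability at most $e^{-a/8}+o(1)$. Once alert, it undergoes (M2) before the next decision time with probability at most $2r\tau$. Let $\mathcal E$ be the event that $Z\ge2\gamma$ and neither of these happens. For large $N$ it is determined by time $4/5$.

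On $\mathcal E$, throughout $[4/5,1]$, the action is $1$ and there is an alert coalition of mass at least $\gamma$. The drift of $X_4$ is then at most $1-2G\gamma X_4$, so
\[
\EE[X_4(1)\one_{\mathcal E}]\le e^{-2G\gamma/5}+\frac1{2G\gamma}.
\]
Since $V^h\ge\PP(\mathcal E)-\EE[X_4(1)\one_{\mathcal E}]/\bar y$, we conclude that
\begin{equation}\label{V2}
\liminf V^h\ge1-\frac{c_\omega(\Gamma\delta)^{-1/2}+8a\delta}\gamma-e^{-a/8}-\frac1{\bar y}\Big(e^{-2G\gamma/5}+\frac1{2G\gamma}\Big).
\end{equation}
Choose $\eta$ and $K_4$ so that $c_1/K_4+2\eta\le\varepsilon\bar y/2$. This fixes $\gamma$. Then choose $a$, $\delta$, $\Gamma$ and $G$, in this order, so that the right side of (\ref{V2}) is at least $1-\varepsilon$. Finally choose $r$ so that the right side of (\ref{W2}) is at most $\varepsilon$. Together with Lemma \ref{lP1}, this proves Theorem \ref{t3}. \qed

\end{document}
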